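\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}

\title{A short proof of the continuity of multivariate monotonic regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
A theorem of Schmid says that the monotonic regression $f^*$ of a continuous function $f$ on a box in $\R^d$, taken with a continuous positive weight and any monotonicity signature, is continuous and is given by an inf-sup formula of averages. We give a short self-contained proof. It inserts one explicit test function into the variational inequality for $f^*$ and reads off a bound on the oscillation of $f^*$ on any box. No discrete or approximate regression problem is needed. The proof also yields a modulus of continuity: for constant weights, monotonic regression does not increase Lipschitz or H\"older constants. Finally, we recover Schmid's approximation and characterization theorems in a few lines each.
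\end{abstract}

\section{Introduction}

A model $f$ that has been fitted to data on a domain
\begin{align*}
Q := [a_1,b_1] \times \dotsb \times [a_d,b_d] \qquad (a_i < b_i)
\end{align*}
often violates monotonicity properties that the modelled quantity is known to have. Such properties can be recorded in a signature $\sigma \in \{-1,0,1\}^d$, whose entries $1$, $-1$, $0$ ask for increase, for decrease, or for nothing in the respective variable. A standard remedy is to pass from $f$ to its monotonic regression
\begin{align} \label{eq:def-p}
p_{\sigma}^w(f) := \argmin_{g \in L^2_{\sigma}} \int_Q |f(x)-g(x)|^2 w(x) \d x,
\end{align}
where $L^2_{\sigma}$ is the cone of square-integrable $\sigma$-monotonic functions and $w$ is a weight. See~\cite{RoWrDy} for the general theory. Since the cone contains many functions with jumps, one would like to know that this remedy does not create any.
\smallskip

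In this paper, we reprove the theorem that settles this question, Theorem~6.3 of Schmid~\cite{Sc20}, which is the culminating result of that paper. It says that, for continuous $f$ and $w$, the regression $p_{\sigma}^w(f)$ has a continuous $\sigma$-monotonic representative on the closed box $Q$, whose value at every point is both an inf-sup and a sup-inf of averages of $f$.
\smallskip

The univariate case is treated by Groeneboom and Jongbloed~\cite{GrJo10}. The multivariate proof in~\cite{Sc20} draws on all parts of that paper. It solves the problem for grid-constant data (Theorem~3.2 there), proves stability results for the regression and for inf-sup expressions (Lemmas~4.3, 4.5, 4.6), transfers an orthogonality relation from the discrete theory (Lemma~5.1), derives the averaging formula for grid-constant data (Lemma~6.1), constructs equidistant grids whose walls avoid a given point (Lemma~6.2), and passes to the limit. A further argument covers signatures with zero entries.
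\smallskip

There is also older work on the continuity of best monotone approximants in several variables, by Darst and Huotari~\cite{DaHu85}, Huotari and Legg~\cite{HuLe86}, and Mazzone and Cuenya~\cite{MaCu05}. As we recall them, these papers concern functions that increase in all variables, and continuity for $w \equiv 1$ and $\sigma = (1,\dots,1)$ goes back to the first two, by way of step-function approximation. We did not have their texts at hand, so our detailed comparison is with~\cite{Sc20} only. The present paper is organized as follows.
\smallskip

Section~2 contains the definitions and an elementary remark on moving averages. In Section~3, we prove the continuity theorem. The idea is to compare $u = p_{\sigma}^w(f)$ with the function
\begin{align} \label{eq:idea}
g(x) := \frac{1}{\lambda(C(x))} \int_{C(x)} \operatorname{median}\big( u(x),\, u(y)-\eps,\, u(y)+\eps \big) \d y,
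\end{align}
where $C(x)$ is the cell of a grid that contains $x$. This function is again $\sigma$-monotonic. If $u$ oscillates by more than $\eps$ on some cell while the data do so on none, then moving from $u$ towards $g$ improves the fit, which is impossible. The argument has the following features:
\begin{itemize}
\item it works with the given $f$ and $w$ throughout, so it needs no discrete regression, no stability theorem and no comparison principle
\item it gives continuity for all signatures and at all points of $Q$ at once, without using the averaging formula
\item it is quantitative, see~\eqref{eq:modulus} below.
\end{itemize}
Its only prerequisites are the projection theorem in Hilbert space and textbook integration theory. Once continuity is known, the averaging formula follows from the classical level-set argument, for which we claim no novelty. See~\cite{Jo67}, \cite{RoWrDy} (Section~1.4) and~\cite{Sc20} (Corollary~5.2 and Lemma~6.1).
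\smallskip

We have not seen the test function~\eqref{eq:idea} used for this problem, but its ingredients have a history. Testing with a truncated difference is Stampacchia's method~\cite{KiSt}. Obtaining regularity in a variational inequality from an operator that preserves the constraint set is an idea of Brezis and Stampacchia~\cite{BrSt68}. That cell averages preserve monotonicity is used, for equidistant grids, in the proof of Theorem~3.2 of~\cite{Sc20}. For the related problem of anisotropic total variation denoising, cell averages are used in~\cite{KiSeSc19}, and moduli of continuity on rectangles are obtained in~\cite{LaMoMu17} by way of piecewise constant data.
\smallskip

Sections~4 and~5 play no role in the continuity theorem. They show that the other principal results of~\cite{Sc20} have short proofs as well. In Section~4, we obtain the results on grid-constant approximation (Theorems~3.2, 4.4 and~4.7 there), with error bounds that also cover a change of the weight. In Section~5, we obtain the result on generalized regression (Theorem~5.4 there) by a classical argument.
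\smallskip

Throughout, ``increasing'' is meant in the weak sense, $\lambda$ is Lebesgue measure, $\chi_E$ is the indicator of $E$, and $\osc f := \sup f - \inf f$. On $\R^d$, we fix any one of the $\ell^q$-norms ($1 \le q \le \infty$), denote it by $|\cdot|$, and use it to measure diameters. A \emph{box} is a product of bounded intervals of positive length, its \emph{edges}. A \emph{weight} is a measurable function $w$ on $Q$ with $0 < \inf w \le \sup w < \infty$. We write $\norm{\cdot}_{2,w}$ for the norm of $L^2(Q, w \d\lambda)$, $\norm{\cdot}_{\infty}$ for the essential supremum norm, and
\begin{align*}
\Av_{f,w}(E) := \int_E f w \d\lambda \bigg/ \int_E w \d\lambda,
\qquad \Av_f(E) := \Av_{f,1}(E) \qquad (\lambda(E) > 0).
\end{align*}

\section{Some preliminaries}

In this section, we fix the setting, which is that of~\cite{Sc20}. For $x,y \in Q$, the relation $x \le_{\sigma} y$ means that $\sigma_i x_i \le \sigma_i y_i$ whenever $\sigma_i \ne 0$ and that $x_i = y_i$ whenever $\sigma_i = 0$. A function $g$ on a subset of $Q$ is \emph{$\sigma$-monotonic} if $x \le_{\sigma} y$ implies $g(x) \le g(y)$. An \emph{upper set} is a set with a $\sigma$-monotonic indicator, and a \emph{lower set} is the complement of an upper set.
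\smallskip

Let $L^2_{\sigma}$ consist of those elements of $L^2(Q,\R)$ that are $\sigma$-monotonic outside a null set. If $g_1,g_2 \in L^2_{\sigma}$ and $H$ is increasing in both arguments, then clearly $H(g_1,g_2) \in L^2_{\sigma}$, provided it is square-integrable. The set $L^2_{\sigma}$ is a convex cone, and it is closed because $L^2$-convergent sequences have a.e.~convergent subsequences. So, for $f \in L^2(Q,\R)$ and a weight $w$, the projection theorem gives a unique minimizer $u := p_{\sigma}^w(f)$ in~\eqref{eq:def-p}, and
\begin{align} \label{eq:VI}
\int_Q r \, (g-u) \d\lambda \le 0 \qquad (g \in L^2_{\sigma}), \qquad \text{where } r := (f-u)w.
\end{align}
The letters $u$ and $r$ keep this meaning in the entire paper. If $f$ is bounded, then truncating $u$ to $[\inf f, \sup f]$ keeps it in $L^2_{\sigma}$ and nowhere increases $|f-u|$. By uniqueness, we may therefore take $u$ to have its values in that interval, so that
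\begin{align} \label{eq:bound}
|f-u| \le \osc f.
\end{align}

A \emph{grid} $G$ is a partition of $Q$ into boxes, its \emph{cells}, that is obtained by cutting every $[a_i,b_i]$ into finitely many intervals of positive length. We denote the cell containing $x$ by $C^G(x)$, and we put $Q_{\rho}(x) := Q \cap (x + (-\rho,\rho)^d)$ for $\rho > 0$. The following lemma applies to both of these families of boxes.

\begin{lm} \label{lm:means}
Suppose $C(x) \subset Q$, $x \in Q$, are boxes such that, for each $i$, both endpoints of the $i$th edge of $C(x)$ are increasing functions of $x_i$ alone. Then $x \mapsto \Av_g(C(x))$ is $\sigma$-monotonic on all of $Q$ for every $g \in L^2_{\sigma}$.
\end{lm}

\begin{proof}
Let $x \le_{\sigma} x'$, and let $T$ map the closure of $C(x)$ onto that of $C(x')$ by an increasing affine map in each coordinate. Then $y \le_{\sigma} Ty$ holds at the corners of $C(x)$ and hence on all of $C(x)$. As $T$ is an affine bijection, we have $g \le g \circ T$ a.e.~on $C(x)$ and $\Av_{g \circ T}(C(x)) = \Av_g(C(x'))$.
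\end{proof}

\section{Continuity of monotonic regression functions}

In this section, we prove the main theorem. For $\eps \ge 0$, let $\psi_{\eps}(t) := \sgn(t) \, (|t|-\eps)_+$. This function is odd, and
\begin{align} \label{eq:H}
H_{\eps}(s,t) := s + \psi_{\eps}(t-s) = \max\big\{ t-\eps, \min\{s, t+\eps\} \big\}
\end{align}
is increasing in both $s$ and $t$. We measure the variation of the data between two points by
\begin{align*}
\eta(x,y) := |f(x)-f(y)| + \Big| 1 - \frac{w(y)}{w(x)} \Big| \osc f.
\end{align*}

\begin{lm} \label{lm:osc}
Suppose $f$ is bounded and measurable, $w$ is a weight, and $G$ is a grid such that $\eta(x,y) \le \eps$ whenever $x$ and $y$ lie in a common cell. Then, for every cell $C$,
\begin{align*}
|u(x)-u(y)| \le \eps \qquad \text{for a.e.~} (x,y) \in C \times C.
\end{align*}
\end{lm}

\begin{proof}
Consider the bounded measurable function
\begin{align*}
g(x) := \frac{1}{\lambda(C^G(x))} \int_{C^G(x)} H_{\eps}\big(u(x),u(y)\big) \d y.
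\end{align*}
If $u(x)$ is replaced by a constant $s$, the right-hand side is $\sigma$-monotonic in $x$ by Lemma~\ref{lm:means}, and it is increasing in $s$. Hence $g \in L^2_{\sigma}$. We insert $g$ into~\eqref{eq:VI} and symmetrize in $x$ and $y$, using that $\psi_{\eps}$ is odd:
\begin{align} \label{eq:sym}
0 \ge \int_Q r \, (g-u) \d\lambda
= \sum_{C \in G} \frac{1}{2\lambda(C)} \int_C \int_C \big(r(x)-r(y)\big) \, \psi_{\eps}\big(u(y)-u(x)\big) \d y \d x.
\end{align}
By the definition of $r$,
\begin{align*}
\frac{r(x)-r(y)}{w(x)} = u(y)-u(x) + \bigg[ f(x)-f(y) + \Big( 1 - \frac{w(y)}{w(x)} \Big) \big(f(y)-u(y)\big) \bigg],
\end{align*}
and by~\eqref{eq:bound} the square bracket has modulus at most $\eta(x,y) \le \eps$ for $x,y \in C$. So the integrand on the right of~\eqref{eq:sym} is strictly positive where $|u(y)-u(x)| > \eps$, and it is zero elsewhere. Consequently, the former set is null.
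\end{proof}

To state the averaging formula, we split $x \in Q$ as in~\cite{Sc20} into $\hat{x} := (x_i)_{\sigma_i \ne 0} \in \hat{Q}$ and $\dot{x} := (x_i)_{\sigma_i = 0} \in \dot{Q}$, and we write $x = \hat{x} \& \dot{x}$. Here $\hat{Q}$ and $\dot{Q}$ are the products of the corresponding edges of $Q$, an empty product being a point of mass one. Let $\mathcal{L}(\hat{x})$ and $\mathcal{U}(\hat{x})$ be the families of relatively open lower and upper subsets of $\hat{Q}$, for the signature $(\sigma_i)_{\sigma_i \ne 0}$, that contain $\hat{x}$. For $L \in \mathcal{L}(\hat{x})$ and $U \in \mathcal{U}(\hat{x})$, the set $L \cap U$ is relatively open and non-empty, so we can form the average over the slice through $x$,
\begin{align*}
A_{\dot{x}}(L \cap U) := \Av_{f(\cdot\,\&\dot{x}),\, w(\cdot\,\&\dot{x})}(L \cap U).
\end{align*}

\begin{thm} \label{thm:main}
Suppose $\sigma \in \{-1,0,1\}^d$ is arbitrary and $f: Q \to \R$ and $w: Q \to (0,\infty)$ are continuous. Then exactly one representative $f^*$ of $p_{\sigma}^w(f)$ is continuous. It is $\sigma$-monotonic on $Q$, and
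\begin{align} \label{eq:formula}
f^*(x) = \inf_{L \in \mathcal{L}(\hat{x})} \sup_{U \in \mathcal{U}(\hat{x})} A_{\dot{x}}(L \cap U)
= \sup_{U \in \mathcal{U}(\hat{x})} \inf_{L \in \mathcal{L}(\hat{x})} A_{\dot{x}}(L \cap U)
\qquad (x \in Q).
\end{align}
Moreover, with $\omega(\delta) := \max\{ \eta(x,y) : x,y \in Q, \ |x-y| \le \delta \}$, one has
\begin{align} \label{eq:modulus}
|f^*(x)-f^*(y)| \le \omega(|x-y|) \qquad (x,y \in Q).
\end{align}
\end{thm}

\begin{proof}
As a first step, we construct $f^*$ and prove~\eqref{eq:modulus}. The function $\omega$ is increasing, right-continuous by compactness, and $\omega(0) = 0$. Every closed box $B \subset Q$ is a cell of a grid whose cells have diameter at most $\diam B$: on each axis, cut what lies outside the edge of $B$ into pieces no longer than that edge. So Lemma~\ref{lm:osc} gives
\begin{align} \label{eq:osc-B}
|u(z)-u(z')| \le \omega(\diam B) \qquad \text{for a.e.~} (z,z') \in B \times B.
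\end{align}
The moving averages $u_{\rho}(x) := \Av_u(Q_{\rho}(x))$ are continuous on $Q$, and they are $\sigma$-monotonic by Lemma~\ref{lm:means}. For $0 < \rho' \le \rho$, the sets $Q_{\rho}(x)$ and $Q_{\rho'}(y)$ lie in a closed box $B \subset Q$ with edge lengths at most $|x_i-y_i| + 2\rho$. Averaging~\eqref{eq:osc-B} over their product, we get
\begin{align} \label{eq:cauchy}
|u_{\rho}(x) - u_{\rho'}(y)| \le \omega\big(|x-y| + 2d\rho\big) \qquad (x,y \in Q).
\end{align}
The case $x = y$ shows that $u_{\rho}$ converges uniformly as $\rho \to 0$. The limit $f^*$ is continuous and $\sigma$-monotonic, satisfies~\eqref{eq:modulus} by~\eqref{eq:cauchy}, and equals $u$ a.e.~by Lebesgue's differentiation theorem. Continuous functions that agree a.e.~on $Q$ are equal, which gives uniqueness. From now on we take $u = f^*$, so that $r$ is continuous too.
\smallskip

As a second step, we prove~\eqref{eq:formula}. Fix $x \in Q$ and $c > u(x)$. By the first step,
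\begin{align*}
L_c := \{ \hat{y} \in \hat{Q} : u(\hat{y} \& \dot{x}) < c \} \in \mathcal{L}(\hat{x}).
\end{align*}
Let $U \in \mathcal{U}(\hat{x})$, let $V \subset \dot{Q}$ be measurable, and put $\theta_n(s) := \min\{1, n(c-s)_+\}$ for $n \in \N$. The function $k(y) := \chi_U(\hat{y}) \chi_V(\dot{y})$ is $\sigma$-monotonic, and $s + t\,\theta_n(s)/n$ is increasing in $s \in \R$ and in $t \in [0,1]$. So $g := u + k\,\theta_n(u)/n$ is admissible in~\eqref{eq:VI}, whence
\begin{align*}
\int_V \bigg( \int_U r(\hat{y} \& \dot{y}) \, \theta_n\big(u(\hat{y} \& \dot{y})\big) \d\hat{y} \bigg) \d\dot{y} \le 0.
\end{align*}
As $V$ is arbitrary and the inner integral is continuous in $\dot{y}$, that integral is non-positive for every $\dot{y}$. Taking $\dot{y} = \dot{x}$ and letting $n \to \infty$, we obtain $\int_{L_c \cap U} r(\hat{y} \& \dot{x}) \d\hat{y} \le 0$. Since $r \ge (f-c)w$ at the points involved, this yields $A_{\dot{x}}(L_c \cap U) \le c$ for every $U \in \mathcal{U}(\hat{x})$. Letting $c \searrow u(x)$, we arrive at the first inequality in
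\begin{align*}
\inf_{L \in \mathcal{L}(\hat{x})} \sup_{U \in \mathcal{U}(\hat{x})} A_{\dot{x}}(L \cap U)
\le u(x) \le
\sup_{U \in \mathcal{U}(\hat{x})} \inf_{L \in \mathcal{L}(\hat{x})} A_{\dot{x}}(L \cap U).
\end{align*}
The second inequality is the first one for $(-f,-\sigma)$, a substitution that turns $u$ into $-u$ and interchanges lower and upper sets. A sup-inf never exceeds the corresponding inf-sup, so both inequalities are equalities.
\end{proof}

This completes the proof of Theorem~6.3 of~\cite{Sc20}. We add two remarks on the estimate~\eqref{eq:modulus}, which is not contained in that paper. If $w$ is constant, then $\omega$ is the modulus of continuity of $f$. Thus $p_{\sigma}^w$ does not increase moduli of continuity, in any dimension, and this is sharp because $f^* = f$ for $\sigma$-monotonic $f$.
\smallskip

For general $w$, the regularity of $w$ has to enter. Indeed, take $Q = [0,1]^2$, $\sigma = (1,0)$, $f(x) = -x_1$ and $w(x) = 1 + x_1 h(x_2)$ with a continuous $h \ge 0$. Then~\eqref{eq:formula} gives $f^*(x) = -(3+2h(x_2))/(6+3h(x_2))$, which is no more regular than $h$.

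\section{Approximation of monotonic regression functions}

In this section, we derive the approximation results of~\cite{Sc20} from the same tools. The first result extends Theorem~3.2 of~\cite{Sc20} to grids that need not be equidistant.

\begin{thm} \label{thm:grid}
Suppose $f$ and the weight $w$ are constant on the cells of a grid $G$, and let $M$ be the set of cell midpoints. Then $p_{\sigma}^w(f)$ is a.e.~constant on each cell, and its values are those of the $\sigma$-monotonic function $h: M \to \R$ that minimizes
\begin{align} \label{eq:discrete}
\sum_{x \in M} |f(x)-h(x)|^2 \, w(x) \, \lambda(C^G(x)).
\end{align}
\end{thm}

\begin{proof}
Constancy on cells is the case $\eps = 0$ of Lemma~\ref{lm:osc}. A cellwise constant function belongs to $L^2_{\sigma}$ exactly if its restriction $h$ to $M$ is $\sigma$-monotonic. Indeed, necessity follows from Lemma~\ref{lm:means}, and sufficiency holds because passing from $x$ to the midpoint of $C^G(x)$ preserves $\le_{\sigma}$. For such functions, the integral in~\eqref{eq:def-p} equals~\eqref{eq:discrete}.
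\end{proof}

\begin{thm} \label{thm:stability}
Suppose $f,\tilde{f} \in L^2(Q,\R)$ and $w,\tilde{w}$ are weights. Put $u := p_{\sigma}^w(f)$, $\tilde{u} := p_{\sigma}^{\tilde{w}}(\tilde{f})$ and $e := \tilde{f} - f + (1 - w/\tilde{w})(f-u)$. Then
\begin{align} \label{eq:stability}
\norm{\tilde{u}-u}_{2,\tilde{w}} \le \norm{e}_{2,\tilde{w}}
\qquad \text{and} \qquad
\norm{\tilde{u}-u}_{\infty} \le \norm{e}_{\infty}.
\end{align}
\end{thm}

\begin{proof}
Write $v := \tilde{u}-u$ and $\tilde{r} := (\tilde{f}-\tilde{u})\tilde{w}$, so that $r - \tilde{r} = (v-e)\tilde{w}$. We test~\eqref{eq:VI} with $H_{\eps}(u,\tilde{u}) = u + \psi_{\eps}(v)$ and its counterpart for $\tilde{u}$ with $H_{\eps}(\tilde{u},u) = \tilde{u} - \psi_{\eps}(v)$. Adding the results, we get
\begin{align*}
\int_Q (v-e) \, \psi_{\eps}(v) \, \tilde{w} \d\lambda \le 0 \qquad (\eps \ge 0).
\end{align*}
For $\eps = 0$, the Cauchy--Schwarz inequality gives the first estimate. For $\eps = \norm{e}_{\infty} < \infty$, the integrand is a.e.~positive on $\{|v| > \eps\}$ and zero elsewhere, which gives the second.
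\end{proof}

Theorems~4.4 and~4.7 of~\cite{Sc20} follow at once. In both, $w$ is a $\norm{\cdot}_{\infty}$-limit of weights $w_n$ that are constant on the cells of dyadic grids. The $w_n$ then have common positive upper and lower bounds, and $\norm{1-w/w_n}_{\infty} \to 0$. Every $f \in L^2(Q,\R)$ is an $L^2$-limit of dyadically grid-constant functions $f_n$, and $f_n$, $w_n$ are both constant on the cells of the finer of their two grids. By~\eqref{eq:stability},
\begin{align*}
p_{\sigma}^{w_n}(f_n) \longrightarrow p_{\sigma}^w(f) \qquad (n \to \infty)
\end{align*}
in $L^2$. If $\norm{f_n-f}_{\infty} \to 0$, then by~\eqref{eq:bound} and~\eqref{eq:stability} the convergence holds in $L^{\infty}$ as well. For $w_n = w$, we have $e = f_n-f$, which yields the error bounds $(\sup w/\inf w)^{1/2} \norm{f_n-f}_2$ and $\norm{f_n-f}_{\infty}$ in the unweighted norms. Finally, taking $f \in L^2_{\sigma}$ and $w_n = w \equiv 1$ and using Theorem~\ref{thm:grid}, we see that such an $f$ is the limit, in the respective norm, of $\sigma$-monotonic dyadically grid-constant functions.

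\section{Characterization of monotonic regression functions}

In this section, we prove Theorem~5.4 of~\cite{Sc20}, for arbitrary weights. Results of this kind go back to Brunk~\cite{Br61}, and the three-point identity below is the one used in~\cite{RoWrDy} (Theorem~1.5.1) and~\cite{Sc20}. Our only point is that the required orthogonality relation comes directly from~\eqref{eq:VI}, without discretization.

\begin{thm} \label{thm:char}
Suppose $w$ is a weight, $f \in L^2(Q,\R)$ takes its values in an interval $I$, $\Phi: I \to \R$ is convex, and $\phi: I \to [-\infty,\infty]$ lies between the left and the right derivative of $\Phi$. Let $L^2_{\sigma}(I)$ be the set of $g \in L^2_{\sigma}$ with values in $I$ a.e., and suppose that $\Phi(f), \Phi(g) \in L^1$ and $\phi(g) \in L^2$ for all $g \in L^2_{\sigma}(I)$. Then $u = p_{\sigma}^w(f)$ belongs to $L^2_{\sigma}(I)$ and minimizes
\begin{align*}
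J(g) := \int_Q \Delta(f,g) \, w \d\lambda, \qquad \Delta(s,t) := \Phi(s)-\Phi(t)-\phi(t)(s-t),
\end{align*}
over $L^2_{\sigma}(I)$. For strictly convex $\Phi$, there is no other minimizer.
\end{thm}

\begin{proof}
If $\theta: \R \to \R$ is bounded and $1$-Lipschitz, then $u \pm \theta(u) \in L^2_{\sigma}$, so~\eqref{eq:VI} gives
\begin{align} \label{eq:orth}
\int_Q r \, \theta(u) \d\lambda = 0.
\end{align}
The image of the finite signed measure $r \d\lambda$ under $u$ thus annihilates all bounded Lipschitz functions and is therefore zero. Hence~\eqref{eq:orth} holds for all bounded Borel functions $\theta$ and, by truncation, for all Borel functions with $\theta(u) \in L^2$. We have $r > 0$ where $u$ lies to the left of $I$ and $r < 0$ where it lies to the right. By~\eqref{eq:orth} for indicators of half-lines, both sets are null, that is, $u \in L^2_{\sigma}(I)$.
\smallskip

Now let $g \in L^2_{\sigma}(I)$. Expanding the definition of $\Delta$, we find
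\begin{align*}
J(g) - J(u) = \int_Q \Delta(u,g) \, w \d\lambda + \int_Q r \, \phi(u) \d\lambda - \int_Q r \, \phi(g) \d\lambda.
\end{align*}
The second integral vanishes by~\eqref{eq:orth}. The third is non-positive by~\eqref{eq:VI}, because $\phi$ is increasing and hence $u + \phi(g) \in L^2_{\sigma}$. The first is non-negative by convexity, and for strictly convex $\Phi$ it is positive unless $g = u$ a.e.
\end{proof}

\end{document}
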